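\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

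\title{The Number of Moment Constraints Needed to Verify\\ a Linear Acyclic Causal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gigliotti and Robeva characterized the second- and third-order moments of a Linear Non-Gaussian Acyclic Model (LiNGAM) with graph $G$ by rank conditions. On $n$ vertices these impose about $n^3/6$ independent constraints on the third moments. We ask how many are needed when the data are known to follow some linear model and only the graph is in question. We take the covariance constraints as given and count polynomial equations that are linear in the third moments. Among acyclic models whose errors all have nonzero skewness, the minimum is exactly the vertex cover number of $G$. If skewnesses may vanish, it is the number of non-isolated vertices. Both results hold for cumulants of every order $r\geq 3$. If the competing models may have both cycles and vanishing cumulants, the answer depends on parity: it is $n$ for odd $r$, and lies between $\binom n2$ and $\binom{n+1}2$ for even $r$. The acyclic results rest on an identity which gives the mixing matrix of a LiNGAM with skewed errors in closed form, without knowledge of the causal order.
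\end{abstract}

\section{Introduction}

A linear structural equation model on a directed acyclic graph (DAG) $G=(V,E)$ with $n$ vertices describes a random vector $X$ by the equations
\begin{equation}\label{eq:sem}
X_v=\sum_{u\to v\in E}\lambda_{uv}X_u+\eps_v,\qquad v\in V,
\end{equation}
with independent centered errors $\eps_v$. Several graphs can share a covariance matrix, but non-Gaussian errors make the graph identifiable~\cite{shimizu2006}. When the errors are skewed, the third moments already tell the graphs apart, and this has motivated the study of the polynomial relations that they satisfy~\cite{wang2020,amendola2023,schkoda}.

Gigliotti and Robeva~\cite{GR} found a complete set of such relations. They attach a matrix $M_v$ of second and third moments to each vertex, and prove that the moments are compatible with $G$ exactly when every $M_v$ drops rank. For a fixed covariance matrix this amounts to $\binom{n+2}{3}-n$ independent linear conditions on the third moments. They also observe that some columns of $M_v$ can be discarded~\cite[Remark~5.1]{GR}.

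If nothing is known about $X$, the number of conditions cannot be lowered. In causal discovery, however, one assumes that $X$ follows a LiNGAM for \emph{some} graph and asks whether that graph is $G$. This is the form in which the result is first illustrated in~\cite[Example~1.1]{GR}, and it is the setting of the experiments there.

We determine how far the characterization can be shortened under this assumption, counting equations that are linear in the third moments. If all errors are skewed, the least number of equations that must be added to the covariance constraints is the vertex cover number of $G$ (Theorem~\ref{thm:main}). It is $n-1$ for a complete DAG and $1$ for a star. We then weaken the assumption by allowing vanishing skewness, directed cycles or hidden variables, and we allow cumulants of any order. With cycles, the third and fourth orders behave differently. For third moments $n$ equations suffice, whereas a topological obstruction forces at least $\binom n2$ equations for fourth cumulants.

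The smallest graph that is not a polytree already shows the reduction.

\begin{example}\label{ex:triangle}
Let $G$ have edges $1\to2$, $1\to3$ and $2\to3$. The rank conditions of~\cite{GR} impose seven independent constraints on the ten third moments. Let $S=(s_{uv})$ be the covariance matrix of $X$, and put $K=(k_{uv})=S^{-1}$ and $R=KX$. Suppose that $X$ follows a LiNGAM with skewed errors on an unknown DAG. Then it follows one on $G$ if and only if
\[
\EE[X_1^2R_1]=s_{11}\,\EE[X_1R_1^2]
\qquad\text{and}\qquad
\EE[X_3R_3^2]=k_{33}\,\EE[X_3^2R_3].
\]
No genericity assumption on the coefficients is needed. No single polynomial equation that is linear in the third moments can replace these two.
\end{example}

Section~\ref{sec:background} formulates the problem and reviews related work. Section~\ref{sec:results} states Theorem~\ref{thm:main} and the two facts behind it. In Section~\ref{sec:columns} we return to the matrices $M_v$ and find the least number of columns that must be kept. Section~\ref{sec:proofs} contains the remaining proofs. Section~\ref{sec:applications} derives closed formulas for the parameters and for the sources and sinks, and Section~\ref{sec:discussion} lists open questions.

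\section{Background}\label{sec:background}

\subsection{Preliminaries}

Throughout, $n\geq2$ and $r\geq3$, and $G$ is a DAG on $V=\{1,\dots,n\}$ in which every edge $u\to v$ has $u<v$. We write $\pa(v)$ for the parents of $v$, and $\nd(v)$ for the vertices other than $v$ that are not descendants of $v$. The vertex cover number $\tau(G)$ is the least size of a set of vertices that meets every edge. We write $\R^E$ for the matrices $\Lambda=(\lambda_{uv})$ supported on $E$.

The solution of~\eqref{eq:sem} is $X=A\eps$, where $A=(I-\Lambda)^{-T}$ is the \emph{mixing matrix}. Let $a_v$ be its columns, and let $\omega_v>0$ and $\kappa_v$ be the variance and the $r$-th cumulant of $\eps_v$. The covariance matrix and the $r$-th cumulant tensor of $X$ are
\begin{equation}\label{eq:param}
S=\sum_{v\in V}\omega_v\,a_va_v^T,\qquad T=\sum_{v\in V}\kappa_v\,a_v^{\otimes r}.
\end{equation}
For $r=3$, the tensor $T$ consists of the third moments.

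\begin{definition}
The model $\cM(G)$ is the set of pairs~\eqref{eq:param} with $\Lambda\in\R^E$, $\omega_v>0$ and $\kappa_v\in\R$. The set of the matrices $S$ that occur is $\cM^2(G)$. We also consider the following classes of pairs $(S,T)$.
\begin{itemize}
\item $\cA$ is the union of the models of all DAGs on $V$, in any vertex order.
\item $\cA^*\subseteq\cA$ consists of the pairs that have an acyclic representation~\eqref{eq:param} with every $\kappa_v\neq0$.
\item $\cC$ consists of the pairs~\eqref{eq:param} with $A$ any invertible matrix.
\item $\cH_h$ consists of the pairs $\big(S+\sum_{l=1}^h p_lp_l^T,\ T+\sum_{l=1}^h\mu_l\,p_l^{\otimes r}\big)$ with $(S,T)\in\cA$, $p_l\in\R^n$ and $\mu_l\in\R$.
\end{itemize}
\end{definition}

For $r=3$, $\cM(G)$ is the set $\cM^{\leq3}(G)$ of~\cite{GR}. The class $\cC$ describes linear models with directed cycles, because the rows of an invertible matrix $A^{-1}$ can be permuted and rescaled to have unit diagonal. The class $\cH_h$ describes acyclic models with $h$ additional independent hidden sources.

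Not every real number is the $r$-th cumulant of a variable with a given variance, but every sufficiently small one is. To see this, perturb a Gaussian density by a bounded, compactly supported function whose first nonzero moment has order $r$. All our statements are invariant under rescaling $T$, so our examples can be realized by actual distributions.

\begin{definition}
A \emph{statistic} is a real polynomial $f(S,T)$ that is homogeneous of degree one in the entries of $T$. Let $\cP$ be one of the classes above. A tuple $F=(f_1,\dots,f_k)$ of statistics is a \emph{certificate for $G$ in $\cP$} if, for all $(S,T)\in\cP$ with $S\in\cM^2(G)$,
\[
(S,T)\in\cM(G)\iff F(S,T)=0.
\]
We denote the least length of a certificate by $c(G,\cP)$.
\end{definition}

Principal minors of $S$ are positive, so we allow them as denominators. For $r=3$, a statistic is the expectation of one cubic form in $X$ whose coefficients depend on $S$. The third-order part of the rank conditions in~\cite{GR} is of this kind; see~\eqref{eq:columns}. Some restriction such as linearity is needed for the count to be meaningful, since any real system of equations can be merged into one sum of squares.

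\begin{problem}
Determine $c(G,\cP)$ for the classes $\cA^*$, $\cA$, $\cC$ and $\cH_h$.
\end{problem}

\subsection{Prior work}

\subsubsection*{Linear non-Gaussian models}
The equations of $\cM(G)$ for $r=3$ were found for polytrees in~\cite{amendola2023} and for all DAGs in~\cite{GR}. Schkoda and Drton~\cite{schkoda} test whether the data follow any linear model, which is the kind of assumption that we take as given. Existing algorithms find the graph by removing one source at a time~\cite{shimizu2011,wang2020}, or by decomposing a tensor and then solving an assignment problem~\cite{shimizu2006,schneider}. The source criterion of~\cite{wang2020} uses one equation for each of the other vertices, and its converse requires generic parameters.

The closest lower bound that we know is due to Mesters, Ribot, Seigal and Zwiernik~\cite[Proposition~3.16]{mesters}. For dependent errors, they show that none of their $\binom n2$ higher-moment conditions can be dropped without losing generic identifiability. Our errors are independent, and our lower bounds apply to every choice of statistics.

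Lemma~\ref{lem:identity} builds on two known ideas. The first is that the residual of $X_v$ on all other variables involves only the errors of $v$ and its children. This underlies the ancestor regression of Schultheiss and B\"uhlmann~\cite{ancestor}. The second is that mixed cumulants of two variables isolate a component which they have in common. This goes back to Geary~\cite{geary}; see also Kotlarski~\cite{kotlarski}.

\subsubsection*{Independent component analysis}
The class $\cC$ is the moment model of independent component analysis. Comon~\cite{comon} recognizes the independent components as the orthonormal basis that maximizes the squared diagonal entries of the cumulant tensor. The traces of this tensor that we use are the skewness vector and kurtosis matrix of~\cite{mori,cardoso}. In econometrics, the components are estimated from all co-skewness and co-kurtosis conditions~\cite{keweloh}, or from subfamilies with on the order of $n^2$ members~\cite{lanne}. We are not aware of earlier work that determines the least number of conditions in any of our four classes.

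\subsection{Notation}

Fix a positive definite matrix $S$ and a symmetric tensor $T$ of order $r$. We work in the space of linear forms $Y=y^TX$. The matrix $S$ defines the inner product $\ip{y^TX}{z^TX}=y^TSz$. The tensor $T$ defines a symmetric multilinear form $T[Y_1,\dots,Y_r]$, which is the joint cumulant of $Y_1,\dots,Y_r$. In any representation~\eqref{eq:param}, the errors $\eps=A^{-1}X$ form an orthogonal basis with $\|\eps_v\|^2=\omega_v$, and
\begin{equation}\label{eq:expand}
T[Y_1,\dots,Y_r]=\sum_{j\in V}\kappa_j\prod_{i=1}^r\frac{\ip{Y_i}{\eps_j}}{\omega_j}.
\end{equation}

We use two further bases, which depend only on $S$ and $G$:
\[
R=S^{-1}X,\qquad Z_v=X_v-S_{v,\pa(v)}\,S_{\pa(v),\pa(v)}^{-1}\,X_{\pa(v)}.
\]
The first is dual to $X$, that is, $\ip{R_v}{X_u}=\delta_{uv}$. The second consists of the residuals of the regressions prescribed by $G$.

\begin{lemma}\label{lem:residuals}
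We have $S\in\cM^2(G)$ if and only if the $Z_v$ are pairwise orthogonal. We have $(S,T)\in\cM(G)$ if and only if, in addition, $T[Z_{v_1},\dots,Z_{v_r}]=0$ unless $v_1=\dots=v_r$. In this case the errors of any representation on $G$ are the $Z_v$.
\end{lemma}
\begin{proof}
In a representation on $G$, the error $\eps_v$ is orthogonal to $X_{\pa(v)}$ and differs from $X_v$ by a combination of these variables. Hence $\eps_v=Z_v$, and both conditions hold. Conversely, the regression coefficients form a matrix in $\R^E$, and the conditions say that~\eqref{eq:param} holds for this matrix.
\end{proof}

In particular, $I\in\cM^2(G)$, and $(I,T)\in\cM(G)$ exactly when $T$ is diagonal. The lemma also shows that with no assumption on $(S,T)$, the least number of statistics is the number $\binom{n+r-1}{r}-n$ of off-diagonal entries of $T$.

\section{The least number of constraints}\label{sec:results}

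\begin{theorem}\label{thm:main}
Let $G=(V,E)$ be a DAG on $n\geq2$ vertices, and let $r\geq3$.
\begin{enumerate}
\item[(a)] $c(G,\cA^*)=\tau(G)$.
\item[(b)] $c(G,\cA)$ is the number of non-isolated vertices of $G$.
\item[(c)] If $r$ is odd, then $c(G,\cC)=n$.
\item[(d)] If $r$ is even, then $\binom n2\leq c(G,\cC)\leq\binom{n+1}2$.
\item[(e)] If $1\leq h\leq n-1$, then $hn-\binom{h+1}2\leq c(G,\cH_h)\leq (h+2)n+h+|E|$.
\end{enumerate}
Moreover, suppose that a tuple $F$ has fewer statistics than the stated lower bound. Then the class contains pairs $(S,T)\in\cM(G)$ and $(S,T')\notin\cM(G)$ with $F(S,T)=F(S,T')$.
\end{theorem}

\begin{remark}
The last assertion means that the lower bounds apply to every decision rule based on $S$ and the values of the statistics, and not only to equations. The bounds in (d) are asymptotically equal. Those in (e) are both $(1+o(1))hn$ when $h\to\infty$, $h=o(n)$ and $|E|=o(hn)$.
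\end{remark}

\begin{remark}
In (b)--(e) we will have $T=0$, and the pair $(S,T')$ may have some vanishing error cumulants, as the model of~\cite{GR} permits. Perturbing these gives models with no vanishing cumulant on which $F$ is arbitrarily small, while $T'$ stays a fixed distance away from the tensors compatible with $G$ and $S$.
\end{remark}

Parts (a) and (b) come from the following lemma. Its left-hand sides depend only on $(S,T)$ and make no reference to a causal order.

\begin{lemma}\label{lem:identity}
Let $(S,T)\in\cA$, and fix a representation~\eqref{eq:param} on any DAG, with errors $\eps_j$. For every vertex $v$ and all linear forms $Y$ and $Z$,
\begin{align}
T[X_v,\dots,X_v,R_v,Y]&=\frac{\kappa_v}{\omega_v^2}\,\ip{Y}{\eps_v},\label{eq:identity}\\
T\big[X_v,\dots,X_v,R_v,\;X_v-2Z+\|Z\|^2R_v\big]&=\frac{\kappa_v}{\omega_v^2}\,\|Z-\eps_v\|^2,\label{eq:distance}
\end{align}
where $X_v$ fills the first $r-2$ arguments.
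\end{lemma}
\begin{proof}
Choose a causal order for the representation. The form $X_v$ is $\eps_v$ plus a combination of earlier errors. Hence $\ip{X_v}{\eps_j}$ is $0$ for $j$ after $v$, and is $\omega_v$ for $j=v$. By duality,
\begin{equation}\label{eq:dual}
\ip{R_v}{\eps_j}=\Big\langle R_v,\;X_j-\sum_u\lambda_{uj}X_u\Big\rangle=\delta_{vj}-\lambda_{vj}.
\end{equation}
This is $0$ for $j$ before $v$, and is $1$ for $j=v$. So only the term $j=v$ survives in~\eqref{eq:expand}, which proves~\eqref{eq:identity}. For~\eqref{eq:distance}, note that
\[
\ip{X_v-2Z+\|Z\|^2R_v}{\eps_v}=\omega_v-2\ip{Z}{\eps_v}+\|Z\|^2=\|Z-\eps_v\|^2.\qedhere
\]
\end{proof}

Let $g_v(S,T)$ be the left-hand side of~\eqref{eq:distance} with $Z=Z_v$. It is a statistic, and it measures the squared distance between the residual proposed by $G$ and the true error. This is why one real equation can verify all the coefficients of a structural equation at once.

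\begin{corollary}\label{cor:g}
In any acyclic representation of $(S,T)\in\cA$, we have $g_v(S,T)=0$ if and only if $\kappa_v=0$ or $\eps_v=Z_v$. Every $g_v$ vanishes on $\cM(G)$.
\end{corollary}
\begin{proof}
The first claim is~\eqref{eq:distance}. For the second, use a representation on $G$ and Lemma~\ref{lem:residuals}.
\end{proof}

\begin{example}[Example~\ref{ex:triangle} continued]
The set $\{1,3\}$ is a minimum vertex cover. We have $Z_1=X_1$ and $Z_3=R_3/k_{33}$, with $\|Z_3\|^2=1/k_{33}$. Therefore
\[
g_1=\EE\big[X_1R_1(s_{11}R_1-X_1)\big],\qquad g_3=\EE\big[X_3R_3(X_3-R_3/k_{33})\big],
\]
and these give the two equations above. If skewnesses may vanish, a third equation is needed, and $g_2$ serves.
\end{example}

The parity in (c) and (d) reflects a property of real tensors. Call $T$ \emph{orthogonally decomposable} if $T=\sum_j\kappa_jq_j^{\otimes r}$ for an orthonormal basis $q_1,\dots,q_n$ of $\R^n$ and real $\kappa_j$. When $r$ is odd, there are $n$ linear forms with no common nonzero zero among these tensors, namely the entries of the trace defined in Section~\ref{sec:cycles}. When $r$ is even, many more are needed.

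\begin{proposition}\label{prop:topology}
Let $r$ be even and $n\geq2$. Every linear subspace of $\Sym^r(\R^n)$ of codimension less than $\binom{n+1}2$ contains a nonzero orthogonally decomposable tensor.
\end{proposition}
\begin{proof}[Proof sketch]
Weighted orthonormal bases parametrize both these tensors and the symmetric matrices. By the spectral theorem, the second parametrization has degree one modulo $2$. The Borsuk--Ulam property therefore passes from the sphere of symmetric matrices to the space of weighted bases. The details are in Section~\ref{sec:topology}.
\end{proof}

\section{Columns of the rank conditions}\label{sec:columns}

In this section $r=3$, and we ask how far the matrices of~\cite{GR} can themselves be shortened. Given sets $N_v\subseteq\nd(v)\times V$, let
\[
M_v'=\begin{bmatrix}S_{\pa(v),\nd(v)}&T_{\pa(v),N_v}\\ S_{v,\nd(v)}&T_{v,N_v}\end{bmatrix},
\]
where the entry of $T$ in row $u$ and column $(w,z)$ is $t_{uwz}$. The matrix $M_v$ is the case $N_v=\nd(v)\times V$. The block $S_{\pa(v),\pa(v)}$ is invertible, so $M'_v$ has rank $|\pa(v)|$ if and only if
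\begin{equation}\label{eq:columns}
\ip{Z_v}{X_w}=0\ \text{ for } w\in\nd(v),\qquad T[Z_v,X_w,X_z]=0\ \text{ for }(w,z)\in N_v.
\end{equation}
Taken over all $v$, the first conditions are the local Markov property, which is equivalent to $S\in\cM^2(G)$. The sets $N_v$ of~\cite[Remark~5.1]{GR} have total size of order $n^3$. Among models with skewed errors, one column for each edge is enough.

\begin{proposition}\label{prop:columns}
Call the sets $N_v$ sufficient if a pair in $\cA^*$ lies in $\cM(G)$ exactly when every $M_v'$ has rank $|\pa(v)|$. The sets $N_v=\pa(v)\times\{v\}$ are sufficient, and all sufficient sets satisfy $\sum_v|N_v|\geq|E|$.
\end{proposition}
\begin{proof}
The conditions~\eqref{eq:columns} hold on $\cM(G)$ by Lemma~\ref{lem:residuals}, because $X_w$ does not involve $Z_v$ for $w\in\nd(v)$. Conversely, suppose that they hold for $N_v=\pa(v)\times\{v\}$, and fix an acyclic representation with all $\kappa_v\neq0$. We show that $Z_v=\eps_v$ by induction along a causal order of this representation.

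The form $Z_v$ is orthogonal to $Z_w=\eps_w$ for every earlier $w$. So it involves only $\eps_v$ and later errors, while $X_v$ involves only $\eps_v$ and earlier ones. Let $\alpha$ be the coefficient of $\eps_v$ in $Z_v$. Then $\|Z_v\|^2=\ip{Z_v}{X_v}=\alpha\omega_v$, so $\alpha>0$. Since $X_v-Z_v$ is a combination of $X_{\pa(v)}$, the conditions give
\[
0=T[Z_v,X_v-Z_v,X_v]=\kappa_v\,\alpha(1-\alpha).
\]
Thus $\alpha=1$ and $\|Z_v-\eps_v\|^2=\omega_v-2\omega_v+\omega_v=0$. This completes the induction, and $(S,T)\in\cM(G)$ follows.

For the lower bound, fix an edge $u\to v$. Consider the model $X_u=\eps_u+\eps_v$ and $X_w=\eps_w$ for $w\neq u$, with all variances and third moments equal to $1$. Here $Z_v=(\eps_v-\eps_u)/2$ and $Z_w=X_w$ for $w\neq v$, so $S\in\cM^2(G)$. As $T[Z_v,X_u,X_v]=1/2$, the pair is not in $\cM(G)$.

Suppose that $T[Z_w,X_x,X_z]\neq0$ with $x\in\nd(w)$. The three forms must share an error. This forces $\{w,x\}=\{u,v\}$, hence $w=v$ and $x=u$, and then $z\in\{u,v\}$. So $N_v$ must contain $(u,u)$ or $(u,v)$. Different edges require different columns.
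\end{proof}

\section{Proofs}\label{sec:proofs}

We say that $F$ \emph{separates} a class if the class contains no pairs $(S,T)\in\cM(G)$ and $(S,T')\notin\cM(G)$ with $F(S,T)=F(S,T')$. Every certificate separates, so we prove the lower bounds for separating tuples. The classes in (b)--(e) contain $(S,0)\in\cM(G)$ for each $S\in\cM^2(G)$. There it suffices to find a pair $(S,T')\notin\cM(G)$ in the class with $S\in\cM^2(G)$ and $F(S,T')=0$.

\subsection{Proof of Theorem~\ref{thm:main} (a) and (b)}

\begin{proof}[Upper bound in (a)]
Let $U$ be a vertex cover and put $W=V\setminus U$. We claim that $(g_v)_{v\in U}$ is a certificate. It vanishes on $\cM(G)$. Conversely, let it vanish at $(S,T)\in\cA^*$ with $S\in\cM^2(G)$, and fix an acyclic representation with all $\kappa_v\neq0$. Corollary~\ref{cor:g} gives $\eps_v=Z_v$ for $v\in U$. Both $\eps$ and $Z$ are orthogonal bases, so taking orthogonal complements gives
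\[
\eps_w=\sum_{x\in W}m_{wx}Z_x,\qquad w\in W,
\]
for some numbers $m_{wx}$.

No edge of $G$ lies inside $W$, so $Z_x-X_x\in\spn(X_u:u\in U)$ for $x\in W$. Hence $m_{wx}$ is the coefficient of $X_x$ in $\eps_w$. It equals $1$ for $x=w$, and it vanishes if $x$ comes after $w$ in a causal order of the representation. The orthogonal families $(\eps_w)_{w\in W}$ and $(Z_w)_{w\in W}$ are thus related by a unitriangular matrix, and they agree by the uniqueness of Gram--Schmidt orthogonalization. Therefore $\eps=Z$ and $(S,T)\in\cM(G)$.
\end{proof}

\begin{proof}[Upper bound in (b)]
We use the statistics $g_v$ for the non-isolated vertices. They vanish on $\cM(G)$. Conversely, let them vanish at $(S,T)\in\cA$ with $S\in\cM^2(G)$, and fix an acyclic representation. If $v$ is isolated in $G$, then $X_v=Z_v$ is orthogonal to all other $X_u$. Since $\eps_v$ is the residual of $X_v$ on some of the other variables, $\eps_v=Z_v$.

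With Corollary~\ref{cor:g}, it follows that every vertex $j$ has $\kappa_j=0$ or $\eps_j=Z_j$. By~\eqref{eq:expand}, the $j$-th term of $T[Z_{v_1},\dots,Z_{v_r}]$ then vanishes unless all $v_i$ equal $j$. Lemma~\ref{lem:residuals} gives $(S,T)\in\cM(G)$.
\end{proof}

Both lower bounds compare $G$ with the reversed vertex order. For $\Lambda\in\R^E$, let $A=(I-\Lambda)^{-T}$, which is unit lower triangular. Write
\begin{equation}\label{eq:reverse}
S=AA^T=BDB^T,
\end{equation}
where $B$ is unit upper triangular and $D$ is positive diagonal. This factorization is unique, and the columns $b_v$ of $B$ are rational functions of $\Lambda$ without real poles. For any $\beta\in\R^n$, the pair $(S,\sum_v\beta_vb_v^{\otimes r})$ has an acyclic representation with causal order $n,\dots,1$ and errors $\eps'=B^{-1}X$. On the other hand, $Z=A^{-1}X$.

\begin{proof}[Lower bound in (a)]
Suppose that $F=(f_1,\dots,f_k)$ separates $\cA^*$. With the notation~\eqref{eq:reverse}, put
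\[
x_v(\Lambda)=F(S,a_v^{\otimes r}),\qquad y_v(\Lambda)=F(S,b_v^{\otimes r}).
\]
These vectors in $\R^k$ depend rationally on $\Lambda$. For $U\subseteq V$, let $G[U]$ be the induced subgraph and $E(U)$ its edge set. If $\Lambda\in\R^{E(U)}$, then $S$ is block diagonal with an identity block outside $U$, and so $a_w=b_w=e_w$ for $w\notin U$. Define
\[
\rho(U)=\max_{\Lambda\in\R^{E(U)}}\dim\spn\{x_u(\Lambda),\,y_u(\Lambda):u\in U\}.
\]
We prove $\rho(U)\geq\tau(G[U])$ by induction on $|U|$. The case $U=V$ then gives $k\geq\tau(G)$.

There is nothing to prove if $E(U)$ is empty. Otherwise, choose $\Lambda\neq0$ in $\R^{E(U)}$ at which every subfamily of the $2|U|$ vectors $x_u,y_u$ attains its maximal rank over $\R^{E(U)}$. This is possible because each of these finitely many conditions holds on a nonempty Zariski open set.

We claim that one of the $2|U|$ vectors lies outside the span of the others. If not, their space of linear relations lies in no coordinate hyperplane. So there is a relation
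\[
\sum_{u\in U}\alpha_ux_u=\sum_{u\in U}\beta_uy_u
\]
with all coefficients nonzero. Set $\alpha_w=\beta_w=1$ for $w\notin U$, and let $T=\sum_{v\in V}\alpha_va_v^{\otimes r}$ and $T'=\sum_{v\in V}\beta_vb_v^{\otimes r}$. Both $(S,T)$ and $(S,T')$ lie in $\cA^*$, the first lies in $\cM(G)$, and $F(S,T)=F(S,T')$. Since $F$ separates, $(S,T')\in\cM(G)$. Corollary~\ref{cor:g} now gives $\eps'=Z$, that is, $B=A$. This matrix is both upper and lower unitriangular, so $\Lambda=0$. The contradiction proves the claim.

Let $x_v$ or $y_v$ be the vector provided by the claim. Then
\[
\rho(U)\geq1+\dim\spn\{x_u(\Lambda),\,y_u(\Lambda):u\in U\setminus v\}\geq1+\rho(U\setminus v).
\]
The second inequality holds because $\Lambda$ maximizes this dimension over $\R^{E(U)}$, which contains $\R^{E(U\setminus v)}$. By induction, $\rho(U)\geq1+\tau(G[U\setminus v])\geq\tau(G[U])$.
\end{proof}

\begin{proof}[Lower bound in (b)]
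In~\eqref{eq:reverse}, take $\lambda_{uv}=1$ on every edge. Suppose that $k$ is less than the number of non-isolated vertices. Then there is a vector $\beta\neq0$, supported on these vertices, such that $T'=\sum_v\beta_vb_v^{\otimes r}$ satisfies $F(S,T')=0$.

Assume that $(S,T')\in\cM(G)$, and pick $v$ with $\beta_v\neq0$. Corollary~\ref{cor:g} gives $Z_v=\eps'_v$. But $Z_v-X_v$ involves only variables $X_u$ with $u<v$, and $\eps_v'-X_v$ involves only those with $u>v$. Hence $Z_v=X_v=\eps_v'$. The first equality shows that $v$ has no parents. So it has a child $w>v$, and $s_{vw}>0$ because the entries of $A$ are nonnegative and $a_{wv}\geq1$. This is impossible, as $\eps'_v$ is orthogonal to every $X_w$ with $w>v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:topology}}\label{sec:topology}

We use the characteristic class of a free involution, in the manner of Conner and Floyd~\cite{conner}. Put $d=\binom{n+1}2$. It suffices to show that every linear map $L:\Sym^r(\R^n)\to\R^{d-1}$ vanishes at a nonzero orthogonally decomposable tensor.

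The signed permutation matrices act freely on $O(n)\times\mathbb S^{n-1}$. They permute the columns $q_j$ of the orthogonal matrix together with the coordinates $\kappa_j$ of the unit vector, and they change the signs of the $q_j$ only. The quotient $N$ is a closed smooth manifold of dimension $\binom n2+n-1=d-1$. It is connected, because $\mathbb S^{n-1}$ is connected and a sign change exchanges the two components of $O(n)$. Since $r$ is even, both maps
\[
\phi=\sum_j\kappa_j\,q_jq_j^T,\qquad\psi=\sum_j\kappa_j\,q_j^{\otimes r}
\]
are well defined on $N$. The first takes values in the unit sphere $\mathbb S^{d-1}$ of symmetric matrices, for the Frobenius norm. The second takes nonzero orthogonally decomposable values.

The involution $\kappa\mapsto-\kappa$ of $N$ changes the sign of both maps, and in particular it is free. Let $\bar N$ be its quotient, and let $w\in H^1(\bar N;\mathbb F_2)$ be the class of the double cover $N\to\bar N$. Any continuous odd map $N\to\mathbb S^m$ induces a map $\bar N\to\R\mathbb P^m$, under which the generator of $H^1(\R\mathbb P^m;\mathbb F_2)$ pulls back to $w$.

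Apply this to $\phi$. By the spectral theorem, a matrix with distinct eigenvalues has exactly one preimage in $N$. So its class in $\R\mathbb P^{d-1}$ has exactly one preimage in $\bar N$. These classes form a nonempty open set, which contains a regular value by Sard's theorem. The induced map $\bar N\to\R\mathbb P^{d-1}$ therefore has degree one modulo $2$, and it is an isomorphism on $H^{d-1}(\,\cdot\,;\mathbb F_2)$. It follows that $w^{d-1}\neq0$.

If $L\circ\psi$ had no zero, normalizing it would give an odd map $N\to\mathbb S^{d-2}$. Then $w$ would be pulled back from $\R\mathbb P^{d-2}$, and so $w^{d-1}=0$. This is a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:main} (c) and (d)}\label{sec:cycles}

Write $r=2m+s$ with $s\in\{1,2\}$. For a symmetric tensor $\Theta$ of order $r$, let $\tr\Theta$ be the vector or symmetric matrix with entries
\[
(\tr\Theta)_{v_1\dots v_s}=\sum_{u_1,\dots,u_m}\Theta_{v_1\dots v_s\,u_1u_1\dots u_mu_m}.
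\]

\begin{proof}[Upper bounds]
Let $(S,T)\in\cC$ with $S\in\cM^2(G)$, and let $\Theta$ be the array of $T$ in the orthonormal basis $Z_v/\|Z_v\|$. We impose the equations
\begin{equation}\label{eq:trace}
\tr\Theta=\sum_{v\in V}\Theta_{v\dots v}\,e_v^{\otimes s}.
\end{equation}
There are $n$ of them if $s=1$, and $\binom{n+1}2$ if $s=2$. After the entry $(v_1,\dots,v_s)$ is multiplied by $\|Z_{v_1}\|\cdots\|Z_{v_s}\|$, the norms occur only in even powers. Each $\|Z_v\|^2$ is a ratio of principal minors of $S$, so the equations are given by statistics.

If $\Theta$ is diagonal, then~\eqref{eq:trace} holds. For the converse, the standardized errors form a second orthonormal basis. Hence $\Theta=\sum_j\gamma_jq_j^{\otimes r}$ with orthonormal $q_j$, and $\tr\Theta=\sum_j\gamma_jq_j^{\otimes s}$. Taking Frobenius norms and using~\eqref{eq:trace}, we get
\[
\|\Theta\|^2=\sum_j\gamma_j^2=\|\tr\Theta\|^2=\sum_v\Theta_{v\dots v}^2.
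\]
So all off-diagonal entries of $\Theta$ vanish, and Lemma~\ref{lem:residuals} applies.
\end{proof}

\begin{proof}[Lower bounds]
We take $S=I$. Then $(I,T')\in\cC$ for every orthogonally decomposable $T'$, and we need such a tensor that is not diagonal and satisfies $F(I,T')=0$.

For (c), choose an orthonormal basis $q_1,\dots,q_n$ containing no vector $\pm e_i$. If $k<n$, some nonzero tensor $T'=\sum_j\kappa_jq_j^{\otimes r}$ satisfies $F(I,T')=0$. For a unit vector $x$,
\[
|T'(x,\dots,x)|\leq\max_j|\kappa_j|\cdot\sum_j|q_j^Tx|^r\leq\max_j|\kappa_j|.
\]
This bound is attained. Since $r\geq3$, it is attained only at vectors $\pm q_j$. If $T'$ were diagonal, the same argument would place the maximizers among the $\pm e_i$. So $T'$ is not diagonal.

For (d), let $k<\binom n2$. The equations $F(I,T')=0$ and $T'_{v\dots v}=0$ for $v\in V$ define a subspace of codimension less than $\binom{n+1}2$. By Proposition~\ref{prop:topology}, it contains a nonzero orthogonally decomposable tensor. This tensor has zero diagonal, so it is not diagonal.
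\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (e)}

\begin{proof}[Lower bound]
Let $P$ be the space of tuples $p=(p_1,\dots,p_h)$ with $p_l\in\spn(e_{l+1},\dots,e_n)$. Its dimension is $hn-\binom{h+1}2$. On the sphere $\sum_l|p_l|^2=1/2$, the matrix $I-\sum_lp_lp_l^T$ is positive definite. Let $c_1,\dots,c_n$ be the columns of its lower triangular Cholesky factor. They are continuous even functions of $p$, with $c_l\in\spn(e_l,\dots,e_n)$ and $(c_l)_l>0$.

Consider the $n+h$ vectors
\[
\frac{c_l+p_l}{\sqrt2}\quad(l\leq h),\qquad c_l\quad(h<l\leq n),\qquad\frac{c_l-p_l}{\sqrt2}\quad(l\leq h).
\]
The first $n$ form a lower triangular matrix with nonzero diagonal, so they are multiples of the columns of an acyclic mixing matrix. We use the last $h$ for the hidden sources. The outer squares of all the vectors sum to $\sum_lc_lc_l^T+\sum_lp_lp_l^T=I$. Hence $(I,T(p))\in\cH_h$, where
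\[
T(p)=\sum_{l=1}^h\Big((c_l+p_l)^{\otimes r}-(c_l-p_l)^{\otimes r}\Big).
\]

This tensor is never diagonal. Indeed, let $l$ be the first index with $p_l\neq0$, and choose $j>l$ with $(p_l)_j\neq0$. The summands before $l$ vanish, and the vectors in the summands after $l$ have zero $l$-th coordinate. So $T(p)_{l\dots l\,j}=2(c_l)_l^{r-1}(p_l)_j\neq0$.

Finally, $T(-p)=-T(p)$. If $k<\dim P$, the Borsuk--Ulam theorem~\cite{matousek} gives a zero of the continuous odd map $p\mapsto F(I,T(p))\in\R^k$ on the sphere.
\end{proof}

\begin{proof}[Upper bound]
For $(S,T)\in\cH_h$ with $S\in\cM^2(G)$, let $o(S,T)$ be the vector of off-diagonal entries $T[Z_{v_1},\dots,Z_{v_r}]$. Its coordinates are statistics, and it vanishes exactly when $(S,T)\in\cM(G)$. These vectors form a semialgebraic cone $\mathcal K$.

Such a pair is determined by $S$, by one of finitely many causal orders, by the vectors $p_1,\dots,p_h$, and by $n+h$ cumulants. This is because $A$ is the unique unitriangular factor of $S-\sum_lp_lp_l^T$ in the given order. As $\dim\cM^2(G)\leq n+|E|$, we obtain $\dim\mathcal K\leq d:=(h+2)n+h+|E|$.

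Consider the pairs $(x,L)$ in which $x\in\mathcal K$ is a unit vector and $L$ is a linear map to $\R^d$ with $Lx=0$. The vectors $x$ form a set of dimension at most $d-1$, and each imposes $d$ independent conditions on $L$. So these pairs form a set of smaller dimension than the space of all maps $L$. Some $L$ therefore vanishes at no nonzero point of $\mathcal K$, and $L\circ o$ is a certificate of length $d$.
\end{proof}

\section{Applications}\label{sec:applications}

In~\cite[Section~6]{GR}, a sink is detected from the singular values of a matrix with on the order of $n^2$ columns. For skewed errors, Lemma~\ref{lem:identity} replaces this matrix by one equation, and it also gives the whole graph at once. We take $r=3$ and write $K=(k_{uv})=S^{-1}$. Sources and sinks refer to the graph of nonzero coefficients.

\begin{corollary}\label{cor:closed}
Let $X$ follow a LiNGAM on any DAG, and let $v$ be a vertex with $\EE[\eps_v^3]\neq0$.
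\begin{enumerate}
\item[(i)] The $v$-th column of the mixing matrix and the variance of $\eps_v$ are given by
\[
a_{uv}=\frac{\sum_wt_{uvw}\,k_{wv}}{\sum_wt_{vvw}\,k_{wv}},\qquad
\omega_v=\frac{\EE[X_v^2R_v]}{\EE[X_vR_v^2]}.
\]
\item[(ii)] The vertex $v$ is a source if and only if $\EE[X_v^2R_v]=s_{vv}\,\EE[X_vR_v^2]$.
\item[(iii)] The vertex $v$ is a sink if and only if $\EE[X_vR_v^2]=k_{vv}\,\EE[X_v^2R_v]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Taking $Y=X_u$ in~\eqref{eq:identity} gives $\sum_wt_{uvw}k_{wv}=a_{uv}\kappa_v/\omega_v$, and taking $Y=R_v$ gives $\EE[X_vR_v^2]=\kappa_v/\omega_v^2$. Since $a_{vv}=1$, this proves (i). The vertex $v$ is a source exactly when $\eps_v=X_v$. By~\eqref{eq:dual}, it is a sink exactly when $\eps_v=R_v/k_{vv}$. Now (ii) and (iii) follow from~\eqref{eq:distance} with $Z=X_v$ and $Z=R_v/k_{vv}$.
\end{proof}

If all errors are skewed, then $\Lambda=I-A^{-T}$ is therefore a single rational function of $(S,T)$, the same for every DAG.

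The equations~\eqref{eq:trace} have a similar consequence when cycles are allowed. Let $Y=Q\eps$, where $Q$ is orthogonal and the $\eps_j$ are independent, standardized and skewed. Then $Q$ is a signed permutation matrix if and only if
\[
\sum_{u\neq v}\EE[Y_vY_u^2]=0\qquad\text{for all }v\in V.
\]
Indeed, these equations say that the third moment tensor of $Y$ is diagonal. The maximization argument of Section~\ref{sec:cycles}, applied to one component after another, then matches the columns of $Q$ with the coordinate vectors up to sign. So $n$ co-skewness conditions identify the $\binom n2$ rotation parameters globally.

\section{Discussion}\label{sec:discussion}

Most of the constraints in the characterization of~\cite{GR} test whether a linear model holds at all. Once an acyclic model with skewed errors is assumed, exactly $|E|$ third-moment columns of the matrices $M_v$ are needed, and exactly $\tau(G)$ statistics if these may be chosen freely. It is suggested in~\cite[Section~7]{GR} that higher-order cumulants should behave like third moments. Lemma~\ref{lem:residuals} and parts (a) and (b) of Theorem~\ref{thm:main} agree with this. Parts (c) and (d) show that, once cycles are allowed, the number of constraints distinguishes odd from even orders.

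All our results concern population moments. The statistic $g_v$ is quadratic in the distance from $Z_v$ to $\eps_v$, and we make no claim about the power of tests based on it. It would be useful to know what the shorter certificates cost in sample size.

Several counts remain open. We do not know the exact value in (d), or whether it stays quadratic when all error cumulants are required to be nonzero. In (e), we do not know whether the term $|E|$ is needed. In particular, it is open whether $O(n)$ statistics verify a complete DAG in the presence of one hidden variable.

\end{document}
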